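\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\eps}{\varepsilon}

\title{Fault-Tolerant Local Load Balancing on a Fixed Overlay\\
in Constant Time with Linearly Many Messages,\\
and its Application to Consensus with Omissions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fault-tolerant local load balancing (LLB), $n$ synchronous processes estimate the mean of their inputs from $[0,1]$ while up to $t$ of them crash or omit messages. Kowalski and Olkowski (2025) solved this problem deterministically on well-connected graphs, with error $O(t\log n/n)$, in $O(\log n)$ rounds of communication over all edges.

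We show that a constant number of rounds and $O(n)$ messages suffice in a complete network with a pre-determined overlay that depends on $n$ and $t$. For every fixed $\eta>0$ and every $1\le t<n$, our deterministic algorithm gives all but $\eta t$ correct processes an error of at most $(1+\eta)t/n$. Its outputs stay within the range of the inputs, and no algorithm with this property has error below $t/n$. For anonymous networks given by an arbitrary well-connected graph with degree ratio at most $3/2$, and for $t\le n/126$, we keep the time $O(\log n)$ and reduce the error to $O(t/n)$.

As an application, we solve binary consensus against an adaptive full-information adversary causing $t\le(1/2-\eta)n$ omission failures, in a complete network with known identifiers. The algorithm never errs. In expectation it takes $O\big(1+t/\sqrt{n\log(2+t/\sqrt n)}\big)$ rounds and sends $O(n+t^2)$ messages of $O(\log n)$ bits. The number of messages is optimal up to a constant factor. So is the time when $t=O(\sqrt n)$ or $t\ge n^{1/2+\Omega(1)}$.
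\end{abstract}

\section{Introduction}

In fault-tolerant {\bf\em local load balancing (LLB)}, as formulated by Kowalski and Olkowski~\cite{KO25}, each of $n$ processes $v$ holds an input $b_v\in[0,1]$, and at most $t$ processes are faulty. All but $O(t)$ processes should output a value close to the mean $\mu$ of all $n$ inputs. The \emph{error} of a process is the distance between its output and~$\mu$.

{\bf Message-passing system.}
Computation proceeds in synchronous rounds, and $n$ and $t\ge1$ are known. A link carries one message of $O(\log n)$ bits per round in each direction. Inputs are binary fractions of $O(\log n)$ bits. We use two settings. In the \emph{overlay setting} the network is complete, and each process is told in advance which ports to use and in which roles. Known identifiers $1,\dots,n$ suffice for this. In the \emph{anonymous setting} the processes are the vertices of a given graph, have no identifiers, and know only their own ports and an upper bound $\dmax$ on the degrees.

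{\bf Process failures.}
A process with an \emph{omission failure} follows its code, but any message that it sends or should receive may be lost. We treat a \emph{crash} as the case in which all its messages are lost from some point on. We write $F$ for the set of processes that ever become faulty, and $f=|F|\le t$. The other processes are \emph{correct}.

{\bf Adversary.}
Failures are chosen online by an \emph{adaptive full-information adversary}. It sees all states, all messages and all coins tossed so far, but not future coins.

{\bf Counting.}
In {\bf\em $k$-almost-everywhere counting}, some processes have a raised flag, and at least $k$ processes must estimate the number of flags with a small additive error.

{\bf Consensus.}
In {\bf\em binary consensus}, each process has an input bit, and we require the following with probability~$1$.\\
{\bf\em Validity:} If all correct processes have input $b$, then none of them decides $1-b$.\\
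{\bf\em Agreement:} The decisions of correct processes are equal.\\
{\bf\em Termination:} Every correct process decides and halts.\\
Rounds and messages are counted until the last correct process halts.

\subsection*{Our contributions}

The main theorem of~\cite{KO25} concerns a nearly regular expander of maximum degree $\dmax$. Its algorithm takes $O(\log n)$ rounds, sends $O(n\dmax\log n)$ messages, and gives $n-\frac32t$ processes an error of $O(t\log n/n)$. The error bound is informative only for $t=O(n/\log n)$. Our main result removes the logarithm from the time, the number of messages and the error simultaneously.

\begin{theorem*}[Theorem~\ref{thm:main} in Section~\ref{sec:llb}]
Fix $\eta\in(0,1]$. For all $1\le t<n$ there is a deterministic algorithm in the overlay setting that, under $f\le t$ crash or omission failures, takes at most $170$ rounds and sends $O(n)$ messages. Every output lies between the smallest and the largest input. All but $\eta t$ correct processes have error at most $(f+\eta t)/n$.
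\end{theorem*}

Throughout, constants in $O(\cdot)$ may depend on $\eta$. They are large, and we have not optimized them. Proposition~\ref{prop:lower} shows that error $t/n$ is unavoidable for outputs in the input range, and that error below $1/3$ then requires $\Omega(n)$ messages.

The algorithm rests on three observations. First, if loads sit on the \emph{edges} of a bipartite expander of degree $D\approx\sqrt{n/t}$, then a constant number of averaging steps around its vertices mixes them to precision $t/n$. Second, omissions are noticed by the intended receiver. Each average can therefore be computed by one leader, with an all-to-all fallback that is used only near a fault and costs $O(tD^2)=O(n)$ in total. Third, keeping each load at a constant number of processes makes the loss after the first round an arbitrarily small fraction of $t$.

This algorithm chooses its own overlay, and it does not tell a process whether it is one of the $\eta t$ exceptions. Our second result has neither restriction. It improves the error in the setting of~\cite{KO25} itself.

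\begin{theorem*}[Theorem~\ref{thm:anon} in Section~\ref{sec:llb}]
Let $G$ have degree ratio at most $3/2$ and normalized spectral gap at least $9/10$, and let $t\le n/126$. A deterministic algorithm in the anonymous setting on $G$ ends after $O(\log n)$ rounds with at least $n-\frac32t$ correct processes marked active. Every active process has error $O(t/n)$.
\end{theorem*}

The first theorem gives almost-everywhere counting in constant time (Corollary~\ref{cor:count}). With more work, its core procedure also gives consensus.

\begin{theorem*}[Theorem~\ref{thm:cons} in Section~\ref{sec:cons}]
Fix $\eta\in(0,1/2)$. In a complete network with known identifiers, consensus against $t\le(1/2-\eta)n$ adaptive omission failures can be solved in $O\big(1+t/\sqrt{n\log(2+t/\sqrt n)}\big)$ expected rounds with $O(n+t^2)$ expected messages.
\end{theorem*}

For comparison, the algorithm of~\cite{KO25} tolerates $O(n/(\log n(\log\log n)^2))$ omission failures. It takes $O((1+t/\sqrt n)\log^2n)$ rounds and $(n+t^2)\operatorname{polylog}n$ bits, and it needs no identifiers. Hajiaghayi, Kowalski and Olkowski~\cite{HKO24} use identifiers and tolerate $t<n/30$, with $O(\sqrt n\log^2n)$ rounds and $O(n^2\log^3n)$ bits. Both results hold with high probability. Our bounds do so after multiplication by $\log n$, and they are then still smaller.

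Consensus with omissions needs $\Omega(n+t^2)$ messages, with the quadratic term due to Abraham et al.~\cite{ACD19}. It needs $\Omega(t/\sqrt{n\log n})$ expected rounds, by Bar-Joseph and Ben-Or~\cite{BB98}. We match the first bound for all $t$ that we tolerate, and the second for $t\ge n^{1/2+\Omega(1)}$. For $t=O(\sqrt n)$ our expected time is constant.

\subsection*{Related work}

Besides~\cite{KO25}, the closest results concern \emph{fuzzy counting} under crashes. There each process must return a number between the initial and the final number of active processes. Hajiaghayi, Kowalski and Olkowski solved it with polylogarithmic time and polylogarithmic communication per process~\cite{HKO22}. They later reached constant time with $n^{\epsilon}$ bits per process~\cite{HKO23}. Those algorithms serve every correct process. Ours allows $\eta t$ exceptions, but it tolerates omissions and reaches constant time with $O(1)$ messages per process on average.

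Several of our ingredients are known. Placing data on the edges of a bipartite expander and processing the two sides in turn comes from the codes of Tanner~\cite{Tan81} and their analysis by Z\'emor~\cite{Zem01}. Carrying a weight along with a sum is the idea of push-sum~\cite{KDG03}. Replacing a process by a small committee goes back to Bracha~\cite{Bra87}. A cheap leader-based path with an expensive fallback is a common design in agreement protocols.

Theorem~\ref{thm:anon} keeps the diffusion-then-median outline of~\cite{KO25} and uses Upfal's core argument~\cite{Upf92}. It adds the rule that a link is abandoned after its first loss, which is in the spirit of the operative processes of~\cite{HKO24}.

Our consensus algorithm alternates adopt--commit~\cite{Gaf98} with a conciliator, as in Aspnes's framework~\cite{Asp12}. The conciliator adapts the one-sided voting that Bar-Joseph and Ben-Or~\cite{BB98} used for crashes, and the logarithm in the denominator comes from their idea. What we add is a count that takes constant time, has small enough cost, and limits the total damage of recurring omissions to $O(t)$.

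\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} collects the graph tools, and Section~\ref{sec:llb} presents both LLB algorithms. Sections~\ref{sec:count} and~\ref{sec:cons} treat counting and consensus. The lemmas of Sections~\ref{sec:prelim} and~\ref{sec:llb} are proved in Sections~\ref{sec:proofs2} and~\ref{sec:proofs3}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Graph notation.}
For a vertex set $S$, let $\vol(S)$ be the sum of its degrees, $E(S)$ the number of edges inside it, and $\one_S$ its indicator vector. The all-ones vector is $\one$, and $\|\cdot\|$ is the Euclidean norm.

\paragraph{Spectral graph theory.}
Let $\lambda_2$ be the second smallest eigenvalue of the normalized Laplacian of a graph $G=(V,E)$. By its variational characterization,
\begin{equation}\label{eq:poincare}
\sum_{\{u,v\}\in E}(x(u)-x(v))^2\ \ge\ \lambda_2\sum_v\deg(v)x(v)^2
\qquad\text{whenever }\sum_v\deg(v)x(v)=0 .
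\end{equation}

\begin{lemma}\label{lem:density}
If $\lambda_2\ge9/10$ and $\vol(S)\le\vol(V)/36$, then $E(S)\le\vol(S)/16$.
\end{lemma}

We use the following theorem of Marcus, Spielman and Srivastava~\cite[Theorem~1.1]{MSS15}. For all $m$ and all $d\ge3$, some sum of $d$ permutation matrices of size $m\times m$ has second singular value at most $2\sqrt{d-1}$.

\paragraph{Slots and groups.}
Our algorithm works on $n$ \emph{slots}, indexed by the processes. A partition of the slots into \emph{groups} defines an orthogonal projection on $\mathbb R^n$, which replaces each entry by the mean of its group. This projection is a doubly stochastic matrix.

\begin{lemma}\label{lem:partitions}
For every integer $324\le D\le\sqrt n$ there are two partitions of the slots into groups of size $D-1$ or $D$ whose projections $P_0,P_1$ satisfy
\[
\|P_0P_1x\|,\ \|P_1P_0x\|\ \le\ \lambda\|x\|\qquad\text{for all }x\perp\one,\qquad\text{where }\lambda=3/\sqrt D .
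\]
Moreover, if $U$ and $U'$ are unions of groups of the two different partitions, then
\begin{equation}\label{eq:mixing}
|U\cap U'|\le |U||U'|/n+\lambda\sqrt{|U||U'|}.
\end{equation}
\end{lemma}

Note that $2\lambda^2\le D^{-1/2}$ for $D\ge324$.

\paragraph{Fault-tolerant placements.}

\begin{definition}
A \emph{placement of order $s$} is a list $\pi_1,\dots,\pi_s$ of bijections from slots to processes. Slot $e$ has $s$ \emph{replicas}, and the $j$th is run by the process $\pi_j(e)$. A replica is faulty if its process is. A slot is \emph{dead} if all its replicas are faulty, and \emph{weak} if at least half of them are.
\end{definition}

\begin{lemma}\label{lem:dead}
For every $s\ge3$ there is a placement of order $s$ in which, for every $F$, the number $z$ of dead slots satisfies $z(1-f/n)^2\le4f/s$.
\end{lemma}

\paragraph{Random placements.}
For consensus we need many placements that no single set $F$ can damage repeatedly. They are found by the probabilistic method and then fixed as part of the code.

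\begin{lemma}\label{lem:weak}
Fix $\eta\in(0,1/2)$ and $\zeta\in(0,1)$. Let $n$ be large enough, $1\le t\le(1/2-\eta)n$ and $T=O(\sqrt n)$. Fix two partitions with groups of size at most $D=\lceil n^{1/5}\rceil$. There are $T$ placements of a common order $s=O(1+\log T/\log(n/t))$ such that:\\
(a) for every $F$ with $|F|\le t$, the numbers of weak slots in the $T$ placements add up to at most $\zeta t$;\\
(b) in each placement and each partition, among the $2s$ replicas of any two processes, at most $6$ share a group with another of these replicas.
\end{lemma}

\section{Fault-tolerant local load balancing}\label{sec:llb}

Fix the partitions of Lemma~\ref{lem:partitions}, a placement of order $s$ and an integer $\ell\ge1$. Put
\[
\eps=D^{-\ell},\qquad R=10\ell+5 .
\]
Each replica stores a pair $(y,y')$ of nonnegative numbers, whose \emph{weight} is $y+y'$. The input $b$ is represented by $(b,1-b)$, so a weight below $1$ records lost load. A collection of pairs from the replicas of one group can be combined by two rules. Ties are broken in a fixed way, and the heaviest pair of an empty collection is $(0,0)$.
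\begin{itemize}
\item \textsf{average}: take the heaviest pair of each slot of the group, and average these pairs over all slots of the group.
\item \textsf{heaviest}: take the heaviest pair in the collection.
\end{itemize}
The procedure \textsc{Mix} (Algorithm~\ref{alg:mix}) first balances the loads with \textsf{average}. It then repairs slots of low weight with \textsf{heaviest}. A set $A$ of processes supplies inputs, but all processes run their replicas.

\begin{algorithm}[ht]
\caption{\textsc{Exchange}, for one group and one rule. One fixed replica of the group is its leader.}\label{alg:exchange}
every replica of the group sends its pair to the leader\;
if the leader received \emph{all} pairs, it applies the rule and sends the result to all replicas of the group\;
every replica that received no result sends a \emph{request} to all replicas of the group\;
every replica answers each request with its old pair\;
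every replica adopts the leader's result, or, lacking it, applies the rule to the answers it received\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Mix}}\label{alg:mix}
each $v\in A$ sends $(b_v,1-b_v)$ to the replicas of slot $v$; a replica that receives nothing stores $(0,0)$\;
\For{$i\gets1$ \KwTo $R+2\ell+1$}{
all groups of partition $i\bmod2$ run \textsc{Exchange}, with \textsf{average} if $i\le R$ and \textsf{heaviest} otherwise\;
}
each replica of slot $v$ sends its pair to $v$, with an \emph{acknowledgment} if it heard from $v$ in line 1\;
each process returns the heaviest pair that it received\;
\end{algorithm}

All arithmetic is exact. Every number is an integer combination of the values $b_v$ and $1-b_v$, divided by $(D(D-1))^R$. It is therefore only $O(\ell\log D)$ bits longer than an input.

\subsection{Analysis of the procedure \textsc{Mix}}

\begin{lemma}\label{lem:exchange}
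In \textsc{Exchange}, each new pair results from applying the rule to a subcollection of the old pairs of the group. For a correct replica, this subcollection contains the pairs of all correct replicas of the group. The procedure \textsc{Mix} takes $48\ell+26$ rounds and sends $O(\ell(sn+s^3fD^2))$ messages.
\end{lemma}

Let $(\bar y,\bar y')=\frac1n\sum_{v\in A}(b_v,1-b_v)$. Let $A'\subseteq A$ consist of the processes whose message in line~1 reaches a correct replica.

\begin{lemma}\label{lem:mix}
In every execution of \textsc{Mix} the following hold.\\
(a) Every pair equals $\sum_{v\in A}\alpha_v(b_v,1-b_v)$ for some $\alpha_v\ge0$ with $\sum_v\alpha_v\le1$.\\
(b) There is a set $X^+$ of at most $\eps n$ slots such that every replica of every other slot ends with $y\le\bar y+\eps$ and $y'\le\bar y'+\eps$.\\
(c) Suppose that the number of dead slots is $z\le n/16$. There is a set $X^-$ of at most $4z+\eps n$ slots such that every correct replica of every other slot ends with weight at least $(|A'|-8Rz)/n-\eps$.
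\end{lemma}

\subsection{The constant-time algorithm}

Given $\eta\in(0,1]$, put
\[
D_0=\lceil324/\eta\rceil,\qquad D=\max\big\{D_0,\lfloor\sqrt{n/t}\rfloor\big\},\qquad s=\lceil16000/\eta^3\rceil,\qquad\ell=3 .
\]
The algorithm \textsc{ConstantTimeLLB} runs \textsc{Mix} with all processes in $A$ and with the placement of Lemma~\ref{lem:dead}. A process that obtains $(y,y')$ outputs $x(v)=y/(y+y')$, or its own input if the weight is zero. If $n<D_0^2$, every process instead sends its input to all others and outputs the mean of the inputs it knows.

\begin{theorem}\label{thm:main}
Fix $\eta\in(0,1]$ and let $1\le t<n$. In the overlay setting, under $f\le t$ crash or omission failures, the deterministic algorithm \textsc{ConstantTimeLLB} has the following properties:\\
(i) it takes at most $170$ rounds and sends $O(n)$ messages of $O(\log n)$ bits;\\
(ii) every output lies between the smallest and the largest input;\\
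(iii) all but at most $\eta t$ correct processes $v$ satisfy $|x(v)-\mu|\le(f+\eta t)/n$.
\end{theorem}

\begin{proof}
If $n<D_0^2$, then $n^2=O(n)$, and leaving out at most $f$ inputs changes the mean by at most $f/n$. So assume $n\ge D_0^2$, which gives $D\le\sqrt n$.

Since $fD^2\le\max\{n,tD_0^2\}=O(n)$, Lemma~\ref{lem:exchange} gives the bounds on rounds and messages. Each process runs $s=O(1)$ replicas, so the traffic on one link in one round fits in $O(\log n)$ bits. This proves (i). By Lemma~\ref{lem:mix}(a), every output is a convex combination of inputs, which proves (ii).

If $f>(1-\eta/2)n$, then $f+\eta t\ge(1+\eta)f\ge n$, and (iii) follows from (ii). Otherwise Lemma~\ref{lem:dead} and the inequality $D^2\ge n/(4t)$ give
\[
z\le\frac{16f}{s\eta^2}\le\frac{\eta t}{1000},\qquad\eps=D^{-3}\le\frac{4t}{nD_0}\le\frac{\eta t}{81n}.
\]
A correct process whose slot is not dead belongs to $A'$, so $|A'|\ge n-f-z$.

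Consider a correct process $v$ whose slot is neither dead nor in $X^+\cup X^-$. This excludes at most $5z+2\eps n\le\eta t$ correct processes. Process $v$ hears from a correct replica, and $8R=280$. By Lemma~\ref{lem:mix}, its pair satisfies
\[
y\le\mu+\eps,\qquad y'\le1-\mu+\eps,\qquad1-\delta\le y+y'\le1,\qquad\text{where }\delta=\frac{f+281z}{n}+\eps .
\]
The weight is at most $1$, so $x(v)\ge y$ and $1-x(v)\ge y'$. Therefore
\[
x(v)\ge1-\delta-y'\ge\mu-\delta-\eps,\qquad1-x(v)\ge1-\delta-y\ge1-\mu-\delta-\eps .
\]
Finally, $\delta+\eps\le(f+\eta t)/n$.
\end{proof}

The matching lower bounds are standard indistinguishability arguments. The second follows the idea of Amdur, Weber and Hadzilacos~\cite{AWH92}.

\begin{proposition}\label{prop:lower}
Consider a deterministic algorithm with property (ii), and let $1\le t<n$.\\
(a) In some execution with $t$ crashes, every correct process has error $t/n$.\\
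(b) If every failure-free execution has fewer than $n/8$ messages, then in one of them every process has error at least $1/3$.
\end{proposition}

\begin{proof}
(a) Crash $t$ processes with input $1$ at the start, and give input $0$ to the others. They cannot exclude that all inputs are $0$, so they output $0$.

(b) More than $n/2$ processes neither send nor receive in the two failure-free executions with all inputs $0$ and all inputs $1$. Give input $1$ to $\lfloor n/2\rfloor$ of them and input $0$ to everyone else. By induction on rounds, each process has the same view as when all inputs equal its own. It therefore outputs its input, while $1/3\le\mu\le1/2$.
\end{proof}

\subsection{Anonymous well-connected graphs}

Now let $G$ be any graph with degrees in $[\dmin,\dmax]$ such that
\begin{equation}\label{eq:graph}
\lambda_2\ge9/10,\qquad\dmax\le\tfrac32\dmin,\qquad\text{and let }1\le t\le n/126 .
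\end{equation}
The well-connected graphs of~\cite{KO25} have $\lambda_2\ge1-1/(10\log\log n)$. The contraction factor in the proof of their Lemma~11 is below $1$ only if $\dmax<\frac{20}{19}\dmin$. Thus~\eqref{eq:graph} covers the graphs to which their error analysis applies.

In plain diffusion, a faulty link can change the total load in every round. In Algorithm~\ref{alg:anon} it can do so only once. Put $\tau_1=2\lceil159\ln n\rceil$ and $\tau_2=\lceil\log_2n\rceil$. Each term of the sum in the algorithm is rounded toward zero to $O(\log n)$ bits, with error at most $1/(4\tau_1n\dmax)$.

\begin{algorithm}[ht]
\caption{\textsc{PruningLLB}, code for process $v$}\label{alg:anon}
$x(v)\gets b_v$; all ports are open\;
\For{$i\gets1$ \KwTo $\tau_1+\tau_2$}{
send $x(v)$ on the open ports; let $N$ be the neighbors heard on open ports\;
close all other ports permanently\;
\lIf{$i\le\tau_1$}{$x(v)\gets x(v)+\sum_{u\in N}\frac{x(u)-x(v)}{2\dmax}$}
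\lIf{$|N|<\frac34\deg(v)$}{\Return $(x(v),\mathit{silent})$}
\lIf{$i>\tau_1$}{$x(v)\gets$ the lower median of the values received from $N$}
}
\Return $(x(v),\mathit{active})$\;
\end{algorithm}

Let $A_i$ be the set of processes that have not returned \emph{silent} by the end of round $i$, and let $x_i$ be the vector of values at that time. Let $G_i$ consist of the edges whose endpoints hear each other in round $i$, and let $L_i$ be its combinatorial Laplacian. Define the \emph{symmetric load balancing} by
\[
\hat x_0=x_0,\qquad\hat x_i=M_i\hat x_{i-1},\qquad M_i=I-L_i/(2\dmax).
\]
The next three lemmas assume~\eqref{eq:graph}.

\begin{lemma}\label{lem:core}
At least $n-\frac32t$ correct processes never become silent, and $\|x_{\tau_1}-\hat x_{\tau_1}\|_1\le t$.
\end{lemma}

\begin{lemma}\label{lem:converge}
Every $v\in A_{\tau_1}$ satisfies $|\hat x_{\tau_1}(v)-\mu|\le3t/n$.
\end{lemma}

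\begin{lemma}\label{lem:median}
Let $J$ be an interval. If at most $n/400$ processes of $A_{\tau_1}$ have values outside $J$ after round $\tau_1$, then every process that returns \emph{active} has its value in $J$.
\end{lemma}

\begin{theorem}\label{thm:anon}
Assume~\eqref{eq:graph}. In the anonymous setting on $G$, under at most $t$ crash or omission failures, \textsc{PruningLLB} has the following properties:\\
(i) it takes $O(\log n)$ rounds and sends $O(\dmax\log n)$ messages per process;\\
(ii) every output lies between the smallest and the largest input;\\
(iii) at least $n-\frac32t$ correct processes return \emph{active};\\
(iv) every process that returns \emph{active} has error at most $403\,t/n$.
\end{theorem}

\begin{proof}
Part (i) is immediate. Every update is a median or a convex combination, also after rounding toward zero, which gives (ii). Part (iii) is in Lemma~\ref{lem:core}. By the same lemma, at most $n/400$ processes have $|x_{\tau_1}(v)-\hat x_{\tau_1}(v)|>400t/n$. By Lemma~\ref{lem:converge}, the other members of $A_{\tau_1}$ are within $403t/n$ of $\mu$. Lemma~\ref{lem:median} now gives~(iv).
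\end{proof}

\section{Application of LLB to Counting}\label{sec:count}

Run \textsc{ConstantTimeLLB} with the flags as inputs, and multiply the outputs by $n$. The inputs are single bits, so a pair has $O(\log D)=O(\log(2n/t))$ bits. Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:count}
Fix $\eta\in(0,1]$. In the overlay setting, under at most $t$ crash or omission failures, where $1\le t<n$, the $(n-(1+\eta)t)$-almost-everywhere counting problem can be solved deterministically with additive error $(1+\eta)t$, in $O(1)$ rounds and with $O(n\log(2n/t))$ bits.
\end{corollary}

The randomized counting algorithm of~\cite{KO25} needs no pre-determined overlay. It takes $O(\log n)$ rounds and $O(n\log^3n)$ bits, for $t=O(n/\log n)$.

\section{Application of LLB to Consensus with Omission Failures}\label{sec:cons}

Fix $\eta\in(0,1/2)$ and let $1\le t\le(1/2-\eta)n$. We assume that $n$ exceeds a constant depending on $\eta$, since otherwise a deterministic protocol~\cite{DS83} has constant cost. For a large enough constant $C$, put
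\[
k=\frac t{\sqrt n},\qquad T=\Big\lceil C\Big(1+\frac k{\sqrt{\ln(2+k)}}\Big)\Big\rceil,\qquad q=\min\{n,100t\},\qquad\zeta=\frac\eta{10^5}.
\]
Processes $1,\dots,q$ form the \emph{committee}, and more than $q/2$ of its members are correct. Every process holds a bit, initially its input. The algorithm repeats \emph{epochs}, each with three stages.

\paragraph{Stage 1: \textsc{Vote}.}
Every member sends its bit to all members. A member that receives at most $q/2$ bits skips the rest of this stage. Each other member sends a \emph{proposal} to all members: the bit $b$ if it received more than $q/2$ copies of $b$, and $\bot$ if there is no such bit. At most one bit can be proposed in an epoch. A member that receives more than $q/2$ proposals obtains a \emph{status}:
\begin{itemize}
\item $(b,\mathit{commit})$, if more than $q/2$ of them equal the bit $b$;
\item otherwise $(b,\mathit{adopt})$, where $b$ is the bit among these proposals, or its own bit if they all equal $\bot$.
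\end{itemize}

\paragraph{Stage 2: \textsc{Announce}.}
If $q=n$, every process uses its own status. If $q<n$, statuses are spread in three steps.
\begin{enumerate}
\item The processes are divided evenly among the members, and each member sends its status to its share.
\item For each of the four statuses $\sigma$, the processes run \textsc{ConstantTimeLLB} with parameter $1$ in place of $\eta$. The input is $1$ at those that received $\sigma$ in step~1, and $0$ elsewhere. A process with a positive output learns~$\sigma$.
\item An undecided process that knows no status asks all members for theirs.
\end{enumerate}
Each undecided process then picks a status that it knows and takes its bit. It decides on this bit if the status says \emph{commit}. An undecided process that knows no status stops.

\paragraph{Stage 3: \textsc{Conciliate}.}
This is Algorithm~\ref{alg:conc}. It uses \textsc{Mix} with $D=\lceil n^{1/5}\rceil$ and $\ell=6$, so $\eps n<1$ and $8R=520$. The placements are those of Lemma~\ref{lem:weak}. A process that retires keeps its bit and continues to run its replicas.

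\begin{algorithm}[ht]
\caption{\textsc{Conciliate}}\label{alg:conc}
all running processes become \emph{voters}\;
\For{$i\gets1$ \KwTo $T$}{
run \textsc{Mix} with the $i$th placement and with the voters' bits as inputs\;
\ForEach{voter $v$, with returned pair $(y,y')$}{
\lIf{$v$ received at most $s/2$ acknowledgments or $y+y'<0.48$}{$v$ retires as a voter}
\lElseIf{$y\ge0.45$}{$b_v\gets1$}
\lElseIf{$y\le0.3$}{$b_v\gets0$}
\lElse{$b_v\gets1$ with probability $1/4$, and $b_v\gets0$ otherwise}
}}
\end{algorithm}

\paragraph{Halting.}
A process that decides in epoch $e$ halts at the end of epoch $e+2$. In epoch $e+2$ its replicas send no requests in \textsc{Exchange}. This prevents halted processes from triggering costly fallbacks.

\begin{theorem}\label{thm:cons}
Fix $\eta\in(0,1/2)$. In a complete network with known identifiers, this algorithm solves consensus against an adaptive full-information adversary causing $t\le(1/2-\eta)n$ omission failures. In expectation it takes $O\big(1+t/\sqrt{n\log(2+t/\sqrt n)}\big)$ rounds and sends $O(n+t^2)$ messages of $O(\log n)$ bits. For every $j\ge1$, the probability of exceeding $j$ times these bounds is at most $2^{-j}$.
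\end{theorem}

\subsection{Analysis of the algorithm and proof of Theorem~\ref{thm:cons}}

We first analyze one call of \textsc{Conciliate} in which all correct processes take part and send requests. For iteration $i$, let $V_i$ be the set of voters at its start, and let $Y_i$ be the number of them holding $1$. Let $V_i'$ be the set $A'$ of this call of \textsc{Mix}, and let $z_i$ be the number of weak slots. Dead slots are weak, and $\sum_iz_i\le\zeta t$.

Since $\eps n<1$, Lemma~\ref{lem:mix} gives $X^+=\emptyset$ and $|X^-|\le4z_i$. Call a voter \emph{regular} in iteration $i$ if its slot is neither weak nor in $X^-$. At most $5z_i$ voters are not regular. Define the \emph{damage}
\[
d_i=|V_i\setminus V_i'|+520z_i .
\]
These notions depend on the final set $F$. We use them only in statements that hold for every execution.

\begin{lemma}\label{lem:count}
At most $5\zeta t$ correct processes retire, there are always more than $n/2$ voters, and $\sum_id_i\le3t$. A voter that does not retire in iteration $i$ has
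\[
ny\le Y_i+1,\qquad ny'\le|V_i|-Y_i+1,\qquad\text{and, if it is regular,}\quad ny\ge Y_i-d_i-2 .
\]
\end{lemma}

\begin{proof}
The two upper bounds follow from Lemma~\ref{lem:mix}(b). Suppose that the slot of a voter is not weak and that the voter receives more than $s/2$ acknowledgments. One of them comes from a correct replica, so the voter is in $V'_i$. If it is also regular, Lemma~\ref{lem:mix}(c) gives
\begin{equation}\label{eq:weight}
n(y+y')\ge|V_i'|-520z_i-1 .
\end{equation}
Subtracting the upper bound on $ny'$ gives the lower bound on $ny$.

We show by induction on $i$ that no correct regular voter retires. A correct voter whose slot is not weak receives more than $s/2$ acknowledgments. By the induction hypothesis,
\[
|V_i'|\ge n-t-5\sum_{j\le i}z_j\ge n-t-5\zeta t>n/2 .
\]
So~\eqref{eq:weight} gives a correct regular voter weight at least $1/2-(520\zeta t+1)/n\ge0.48$, and it does not retire. Hence at most $5\zeta t$ correct processes retire, and more than $n/2$ remain.

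Every process in $V_i\setminus V_i'$ retires in iteration $i$ or has a weak slot. Thus $\sum_id_i\le t+5\zeta t+521\zeta t\le3t$.
\end{proof}

Call the voters \emph{settled} if they all hold the same bit. They then keep this bit. Indeed, if it is $0$, then $y=0$ by Lemma~\ref{lem:mix}(a). If it is $1$, then $y'=0$, so a voter that does not retire has $y\ge0.48$.

\begin{lemma}\label{lem:settle}
Whatever the earlier history, the voters are settled at the end of \textsc{Conciliate} with probability at least $1/2$.
\end{lemma}

\begin{proof}
Put $\theta=0.45n$. Lemma~\ref{lem:count} has two consequences for $i<T$.

(A) If $Y_i<\theta-1$, then no voter passes the test $y\ge0.45$ in iteration $i$. So $Y_{i+1}$ is stochastically dominated by $\mathrm{Bin}(n,1/4)$, and $Y_{i+1}\le0.29n$ except with probability $e^{-\Omega(n)}$. In that case all remaining voters take $0$ in iteration $i+1$.

(B) If $Y_i\ge\theta+d_i+2$, then all remaining regular voters take $1$, so at most $5\zeta t$ voters hold $0$. In iteration $i+1$ every remaining voter has $y\ge0.48-(5\zeta t+1)/n\ge0.45$ and takes $1$.

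Let $a=\frac1{48}\sqrt{\ln(2+k)}$. Consider an iteration $i\le T-2$ just before its coins are tossed. Let $n_1$ and $n_0$ be the numbers of voters that take $1$ and $0$ without a coin, and let $c$ be the number that toss one. Given the history, $Y_{i+1}$ is distributed as $n_1+\mathrm{Bin}(c,1/4)$. Call the iteration
\begin{itemize}
\item \emph{high}, if $n_1+c/4\ge\theta+(a+1)\sqrt n$;
\item \emph{split}, if it is not high, $n_1\ge1$ and $n_0\ge0.03n$;
\item \emph{low}, otherwise.
\end{itemize}
The type is determined before the tosses.

\emph{Split iterations.} From $n_1\ge1$ we get $Y_i\ge\theta-1$. Since $n_0>5z_i$, some regular voter has $y\le0.3$. Hence $d_i\ge0.15n-3\ge0.14n$. As $\sum_i d_i\le1.5n$, there are at most $10$ split iterations.

\emph{High iterations.} The variance of $Y_{i+1}$ is at most $3n/16$. By Chebyshev's inequality, with conditional probability at least $13/16$ the iteration \emph{overshoots}, meaning that $Y_{i+1}\ge\theta+a\sqrt n$. If the voters never settle, then by (B) each overshoot forces $d_{i+1}>a\sqrt n-2\ge a\sqrt n/2$. There are then at most $6k/a$ overshoots.

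\emph{Low iterations.} We claim that with conditional probability at least $p=\Omega((2+k)^{-1/2})$ the iteration \emph{undershoots}, meaning that $Y_{i+1}<\theta-1$.

Suppose first that $c<n/100$. Since $n_1\le0.46n$ and there are more than $n/2$ voters, $n_0\ge0.03n$. The iteration is not split, so $n_1=0$ and $Y_{i+1}<n/100$.

Otherwise $Y_{i+1}$ has standard deviation at least $\sqrt n/24$. It suffices that $Y_{i+1}$ falls $(a+2)\sqrt n$ below its mean. By the Berry--Esseen theorem, this has probability at least $\Phi(-24(a+2))-O(n^{-1/2})$, where $\Phi$ is the standard normal distribution function. We have $\Phi(-x)=\Omega(e^{-x^2})$ for $x\ge0$, and
\[
576(a+2)^2\le1152a^2+O(1)=\tfrac12\ln(2+k)+O(1).
\]
Since $k\le\sqrt n$, the term $O(n^{-1/2})$ is of lower order. This proves the claim.

Let $m=\lfloor(T-12)/2\rfloor$. At least $m$ iterations are high, or at least $m$ are low. For $C$ large enough, $m$ exceeds any given constant, $m/2>6k/a$, and $pm\ge3$. So if the voters never settle, one of three events occurs:
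\begin{enumerate}
\item There are $m$ low iterations, and none of the first $m$ undershoots. This has probability at most $(1-p)^m\le1/8$.
\item There are $m$ high iterations, and fewer than half of the first $m$ overshoot. This has probability at most $\Pr[\mathrm{Bin}(m,13/16)<m/2]\le1/8$.
\item The exceptional event of (A) occurs in some iteration. This has probability at most $Te^{-\Omega(n)}\le1/4$.
\end{enumerate}
The probabilities add up to at most $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Let $e_0$ be the first epoch in which a correct process decides, with $e_0=\infty$ if there is none. We first consider epochs $e\le e_0+1$. In these epochs no correct process has halted or withholds requests.

\emph{The vote.} Every correct member obtains a status. Moreover:
\begin{itemize}
\item[(V1)] If some status is $(b,\mathit{commit})$, then all statuses carry $b$, since two sets of more than $q/2$ proposers intersect.
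\item[(V2)] If more than $q/2$ correct members hold $b$, then all correct members propose $b$ and obtain $(b,\mathit{commit})$.
\item[(V3)] If all running members hold $b$, then nobody proposes $\bot$, and every status is $(b,\mathit{commit})$.
\end{itemize}

\emph{The announcement.} Let $q<n$, so $t<n/100$. By Theorem~\ref{thm:main}(ii), every status that is learned belongs to some member. In step~1 at least $n-t-t\lceil n/q\rceil\ge0.97n$ processes receive a status. In one of the four calls the mean is therefore at least $0.24>2t/n$. By Theorem~\ref{thm:main}(iii), all but $t$ correct processes learn a status. Thus at most $2t$ processes ask the committee, and the correct ones get an answer. In particular, only faulty processes stop, and we may regard them as crashed. The same is true if $q=n$.

\emph{Correctness.} Suppose that some status is $(b,\mathit{commit})$, and consider the first epoch with such a status. By (V1), all running processes hold $b$ after \textsc{Announce}. \textsc{Conciliate} preserves this, because the voters are settled from the start. By (V3), every status in the next epoch is $(b,\mathit{commit})$, so all correct processes have decided $b$ by then. This proves agreement, and it shows that all correct processes decide by epoch $e_0+1$. If all correct inputs equal $b$, then (V2) applies in the first epoch, which proves validity.

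\emph{Number of epochs.} Suppose that the voters settle on $b$ in an epoch $e<e_0$. By Lemma~\ref{lem:count}, at least $q-t-5\zeta t>q/2$ correct members hold $b$. Then (V2) applies in epoch $e+1$, and $e_0\le e+2$. All correct processes halt by epoch $e_0+3$. By Lemma~\ref{lem:settle}, the number of epochs exceeds $j+5$ with probability at most $2^{-j}$, for every integer $j\ge1$. Each epoch has $O(T)$ rounds.

\emph{Messages.} In an epoch $e\le e_0+1$, the first two stages send $O(n+q^2+tq)=O(n+t^2)$ messages. \textsc{Conciliate} sends $O(Tsn+Ts^3tD^2)$ messages, where $T=O(1+t/\sqrt n)$ and $s=O(\log n)$. Since $s^3D^2=O(\sqrt n)$, the second term is $O(t\sqrt n+t^2)$. If $t\le n^{3/4}$, then $s=O(1)$ and the first term is $O(n+t\sqrt n)$. Otherwise the first term is $O(t\sqrt n\log n)=O(t^2)$. As $t\sqrt n\le n+t^2$, the epoch costs $O(n+t^2)$ messages.

The same bound holds in the last two epochs, in which only faulty processes ask the committee. In epoch $e_0+2$ all correct processes are still running, so requests occur only in groups with a faulty replica. In epoch $e_0+3$ only faulty processes send requests.

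Finally, by Lemma~\ref{lem:weak}(b), a link carries $O(1)$ pairs in each round of \textsc{Exchange} within \textsc{Conciliate}. In the first and last rounds of \textsc{Mix}, one pair per link suffices, since a process that runs several replicas of a slot need only report the heaviest pair and acknowledge for all of them. All messages therefore have $O(\log n)$ bits.
\end{proof}

\section{Proofs of technical results from Section~\ref{sec:prelim}}\label{sec:proofs2}

\subsection{Proof of Lemma~\ref{lem:density}}

Apply~\eqref{eq:poincare} to $\one_S-\frac{\vol(S)}{\vol(V)}\one$. It shows that at least $\frac9{10}\cdot\frac{35}{36}\vol(S)=\frac78\vol(S)$ edges leave $S$. Hence $2E(S)\le\vol(S)/8$. \qed

\subsection{Proof of Lemma~\ref{lem:partitions}}

Let $m=\lceil n/D\rceil\ge D$. Take the $D$-regular bipartite multigraph of~\cite{MSS15} with $m$ vertices on each side. Delete $mD-n<m$ edges from one of its perfect matchings. Identify the remaining $n$ edges with the slots, and group them by their left endpoints and by their right endpoints.

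The deleted edges form a matrix of norm at most $1$. So the remaining biadjacency matrix $B$ has second singular value at most $2\sqrt{D-1}+1$. Let $\Delta_0,\Delta_1$ be the diagonal matrices of group sizes. The normalized indicators of the groups are orthonormal bases of the ranges of $P_0$ and $P_1$, and their inner products form the matrix $\Delta_0^{-1/2}B\Delta_1^{-1/2}$. This matrix thus has the same nonzero singular values as $P_0P_1$ and its transpose $P_1P_0$. The largest singular value of $P_0P_1$ is $1$, with $\one$ as both its left and right singular vector. The second is at most
\[
\frac{2\sqrt{D-1}+1}{D-1}\le\frac3{\sqrt D}.
\]
For~\eqref{eq:mixing}, let $x=\one_U-\frac{|U|}n\one$ and $x'=\one_{U'}-\frac{|U'|}n\one$, with $P_0x=x$ and $P_1x'=x'$. Then
\[
|U\cap U'|-|U||U'|/n=\langle x,x'\rangle=\langle x,P_0P_1x'\rangle\le\lambda\sqrt{|U||U'|}. \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:dead}}

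Take the $s$ permutations given by~\cite{MSS15} for $m=n$. All $sz$ edges at the dead slots lead to $F$. The expander mixing lemma gives $sz\le szf/n+2\sqrt s\sqrt{zf}$, which rearranges to the claim. \qed

\subsection{Proof of Lemma~\ref{lem:weak}}

Choose all $sT$ bijections independently and uniformly at random. Put $\rho=t/n$ and $r=\lfloor\zeta t\rfloor+1$.

For (a) it suffices to consider $|F|=t$. Fix $F$ and $r$ distinct pairs (placement, slot). Let $X$ count the faulty replicas among their $N=sr$ replicas. Any $j$ specified replicas are all faulty with probability at most $\rho^j$. Expanding the product over the replicas gives $\mathbb E[(1+\beta)^X]\le(1+\beta\rho)^N$ for $\beta\ge0$. With $1+\beta=(1-\rho)/\rho$, Markov's inequality yields
\[
\Pr[\text{all $r$ slots are weak}]\le\Pr[X\ge N/2]\le(4\rho(1-\rho))^{sr/2}\le\rho^{\gamma sr}
\]
for a constant $\gamma=\gamma(\eta)>0$. The last step uses $4\rho\le\sqrt\rho$ for $\rho\le1/16$, and $4\rho(1-\rho)\le1-4\eta^2$ for larger $\rho$. The number of choices of $F$ and of the $r$ pairs is at most
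\[
\binom nt\binom{nT}r\le\Big(\frac e\rho\Big)^{r/\zeta}\Big(\frac{eT}{\zeta\rho}\Big)^r .
\]
Since $\rho\le1/2$, some $s=O(1+\log T/\log(1/\rho))$ makes (a) fail with probability at most $1/4$.

For (b), fix a placement, a partition and two processes. Reveal the slots of their $2s$ replicas one at a time. Each falls into a group that was already met with conditional probability at most $2sD/(n-1)$. Since $s=O(\log n)$, four such repetitions occur with probability at most
\[
(2s)^4\big(2sD/(n-1)\big)^4=n^{-16/5+o(1)} .
\]
There are $O(n^2T)=O(n^{5/2})$ choices. So with probability $1-o(1)$ there are at most three repetitions for each of them, and these involve at most six replicas. \qed

\section{Proofs of technical results from Section~\ref{sec:llb}}\label{sec:proofs3}

\subsection{Proof of Lemma~\ref{lem:exchange}}

A leader, even a faulty one, sends a result only if it has all pairs. A correct replica that gets no result receives answers from all correct replicas. This proves the first two statements.

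The first two rounds of \textsc{Exchange} cost at most $2sn$ messages over all groups. Requests occur only in groups with a faulty replica. There are at most $sf$ such groups, and each costs at most $2(sD)^2$ further messages. The procedure \textsc{Mix} consists of $12\ell+6$ exchanges of four rounds each, and two rounds with at most $sn$ messages each. \qed

\subsection{Proof of Lemma~\ref{lem:mix}}

Both rules preserve the form of the pairs in (a), which proves that part.

Let $\Pi$ be the product of the $R$ projections used in the averaging steps. Let $x\in[0,1]^n$ have mean $\bar x$. By Lemma~\ref{lem:partitions}, $\|\Pi x-\bar x\one\|\le\lambda^{R-1}\sqrt n$. Using $\lambda^2\le D^{-1/2}$, we get
\begin{equation}\label{eq:ideal}
\big|\{e:|(\Pi x)(e)-\bar x|>\eps\}\big|\le n\lambda^{2(R-1)}\eps^{-2}\le nD^{-3\ell-2}.
\end{equation}

\paragraph{Part (b).}
Give slot $v$ the \emph{ideal pair} $(b_v,1-b_v)$ if $v\in A$, and $(0,0)$ otherwise. In each averaging step, apply the projection to both coordinates of the ideal pairs. By induction, the pair of every replica is coordinatewise at most the ideal pair of its slot.

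By~\eqref{eq:ideal}, after step $R$ at most $2nD^{-3\ell-2}$ slots hold a pair that violates the bounds in (b). The rule \textsf{heaviest} only copies pairs within a group or produces $(0,0)$. Each of the remaining $2\ell+1$ steps therefore multiplies the number of such slots by at most $D$. At the end there are at most $2nD^{-\ell-1}\le\eps n$ of them.

\paragraph{Part (c).}
Put $\omega=(|A'|-8Rz)/n-\eps$. We may assume $\omega>0$. Let $Z$ be the set of dead slots. Let $w_i(e)$ be the largest weight of a correct replica of $e$ after step $i$, with $w_i(e)=0$ for $e\in Z$. Then $w_0=\one_{A'}$. By Lemma~\ref{lem:exchange}, and since weights are at most $1$,
\[
w_i\ \ge\ P_{i\bmod2}\,w_{i-1}-\one_Z\qquad\text{coordinatewise, for }1\le i\le R .
\]
The projections are doubly stochastic. Hence $w_R\ge\Pi\one_{A'}-\xi$ for a vector $\xi\ge0$ with $\|\xi\|_1=Rz$. At most $n/8$ entries of $\xi$ exceed $8Rz/n$. Together with~\eqref{eq:ideal}, this shows that at most $n/4$ slots have $w_R(e)<\omega$.

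For $j\ge0$, let $B_j=\{e:w_{R+j}(e)<\omega\}$. For $j\ge1$, let $U_j$ be the union of those groups of step $R+j$ that are contained in $B_{j-1}$, and put $u_j=|U_j|$. Every other group has a correct replica of weight at least $\omega$ before this step. By Lemma~\ref{lem:exchange}, all its correct replicas have weight at least $\omega$ afterwards. Thus
\[
u_1\le n/4,\qquad U_{j+1}\subseteq B_j\subseteq U_j\cup Z .
\]
Consecutive steps use different partitions. If $u_j\le n/4$, then~\eqref{eq:mixing} gives
\[
u_{j+1}\le z+\frac{u_ju_{j+1}}n+\lambda\sqrt{u_ju_{j+1}}\le z+\frac{u_{j+1}}4+\Big(\frac{u_{j+1}}4+\lambda^2u_j\Big).
\]
So $u_{j+1}\le2z+D^{-1/2}u_j$. This is again at most $n/4$, because $z\le n/16$. Iterating gives $u_{2\ell+1}\le4z+D^{-\ell}n$, and we take $X^-=U_{2\ell+1}$. \qed

\subsection{Proof of Lemma~\ref{lem:core}}

Start with $W=F$. As long as some vertex outside $W$ has more than a quarter of its neighbors in $W$, add one such vertex. Suppose that at some point $\vol(W\setminus F)>\vol(F)/3$, and consider the first such point. Then
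\[
\vol(W)\le\tfrac43\vol(F)+\dmax\le\tfrac72t\dmin\le\vol(V)/36,
\qquad
E(W)\ge\tfrac14\vol(W\setminus F)>\tfrac1{16}\vol(W).
\]
This contradicts Lemma~\ref{lem:density}. So the final set satisfies $|W\setminus F|\le t\dmax/(3\dmin)\le t/2$.

Each vertex outside $W$ is correct and has at least three quarters of its neighbors outside $W$. By induction on rounds, these vertices never become silent, and the ports between them never close.

Call an edge \emph{one-sided} in a round if exactly one endpoint hears the other. The second endpoint then has its port closed, and it never again sends or listens on it. So each edge is one-sided at most once. Such an edge touches $W$, and there are at most $\frac32t\dmax$ edges that do.

The difference $x_i-M_ix_{i-1}$ is caused by one-sided edges, each contributing at most $1/(2\dmax)$ in the $\ell_1$ norm, and by rounding. Over all rounds these contributions add up to at most $\frac34t+\frac14\le t$. The matrices $M_i$ are doubly stochastic and do not increase the $\ell_1$ norm. The lemma follows. \qed

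\subsection{Proof of Lemma~\ref{lem:converge}}

All edges of $G_i$ lie inside $A_{i-1}$. If $v$ hears $u$ in round $i+1$, then both ports were open after round $i$, so $\{u,v\}$ is an edge of $G_i$. Hence every $v\in A_{i+1}$ has degree at least $\frac34\deg(v)$ in $G_i$.

Define $\Psi_i=\min_c\sum_{v\in A_i}(\hat x_i(v)-c)^2$. We claim that
\begin{equation}\label{eq:contract}
\Psi_{i+1}\le(1-\tfrac1{53})\Psi_{i-1}\qquad\text{for }1\le i<\tau_1 .
\end{equation}
Let $c$ be the mean of $\hat x_{i-1}$ on $A_{i-1}$. Let $h$ equal $\hat x_{i-1}-c$ on $A_{i-1}$ and $0$ elsewhere. Then $h\perp\one$ and $\|h\|^2=\Psi_{i-1}$. Put $h'=M_ih$, $h''=M_{i+1}h'$ and $S=V\setminus A_{i+1}$, and write $h_S$ for the restriction of $h$ to $S$. On $A_{i+1}$ we have $h''=\hat x_{i+1}-c$. So $\Psi_{i+1}\le\|h\|^2-\Lambda$, where
\[
\Lambda=(\|h\|^2-\|h'\|^2)+(\|h'\|^2-\|h''\|^2)+\|h''_S\|^2 .
\]
Each $M=M_j$ is symmetric with eigenvalues in $[0,1]$. Therefore, for every vector $g$,
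\[
\|g-Mg\|^2\le g^{\top}(I-M)g\le\|g\|^2-\|Mg\|^2 .
\]
It follows that
\begin{equation}\label{eq:loss}
h^{\top}L_ih\le2\dmax\Lambda,\qquad
\|h_S\|^2\le\big(\|h-h'\|+\|h'-h''\|+\|h''_S\|\big)^2\le3\Lambda .
\end{equation}

Choose $\kappa$ so that $g=h-\kappa\one$ satisfies $\sum_v\deg(v)g(v)=0$, and let $Q=\sum_v\deg(v)g(v)^2$. Then $Q\ge\dmin(\|h\|^2+n\kappa^2)$. Apply~\eqref{eq:poincare} to $g$, and bound the term of each edge $\{u,v\}$ outside $G_i$ by $2g(u)^2+2g(v)^2$. At a vertex outside $S$, at most a quarter of the edges are of this kind. Thus
\[
\tfrac9{10}Q\le h^{\top}L_ih+\tfrac12Q+2\dmax\|g_S\|^2
\le h^{\top}L_ih+\tfrac12Q+4\dmax\big(\|h_S\|^2+|S|\kappa^2\big).
\]
By Lemma~\ref{lem:core}, $|S|\le n/84$. So $4\dmax|S|\le\frac25\dmin n$, and the terms with $\kappa^2$ may be dropped. With~\eqref{eq:loss} we obtain
\[
\tfrac25\dmin\|h\|^2\le14\dmax\Lambda\le21\dmin\Lambda ,
\]
which proves~\eqref{eq:contract}.

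Since $\Psi_0\le n$, we get $\Psi_{\tau_1}\le n^{-2}$. So on $A_{\tau_1}$ all entries of $\hat x_{\tau_1}$ are within $1/n$ of their mean. The entries of $\hat x_{\tau_1}$ lie in $[0,1]$, and their mean over $V$ is $\mu$. Leaving out at most $\frac32t$ of them changes the mean by at most $3t/(2n)$. The total error is at most $3t/n$. \qed

\subsection{Proof of Lemma~\ref{lem:median}}

Let $B$ and $B'$ be the sets of non-silent processes with values outside $J$ before and after one median round. Assume $\vol(B)\le n\dmax/400$, as holds initially. We show that $\vol(B')\le\vol(B)/2$.

Each $v\in B'$ heard at least $\frac34\deg(v)$ values, and at least half of them were outside $J$. So $v$ has at least $\frac38\deg(v)$ neighbors in $B$. In particular, $B'$ is empty if $B$ is.

Suppose that $B\ne\emptyset$ and $\vol(B')>\vol(B)/2$. Take a minimal $B''\subseteq B'$ with $\vol(B'')>\vol(B)/2$. Then
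\[
\vol(B\cup B'')\le\tfrac32\vol(B)+\dmax\le3\vol(B)\le\vol(V)/36 .
\]
By Lemma~\ref{lem:density},
\[
\tfrac38\vol(B'')\le2E(B\cup B'')\le\tfrac18\big(\vol(B)+\vol(B'')\big).
\]
This gives $\vol(B'')\le\vol(B)/2$, a contradiction. After $\tau_2$ rounds the volume is at most $\dmax/400<\dmin$, so the set is empty. \qed

\section{Conclusions and Open Problems}

With a pre-determined overlay, LLB under crash and omission failures can be solved in constant time, with linearly many messages and with error arbitrarily close to $t/n$. On anonymous, nearly regular, well-connected graphs, error $O(t/n)$ is attainable in logarithmic time for $t\le n/126$.

Three questions remain. Our fallback relies on omissions being noticed, and we do not know whether constant time with $O(n)$ messages is possible under Byzantine failures. We also do not know whether it is possible in an anonymous complete network, where the overlay would have to be built with randomness. Finally, our consensus algorithm has an optimal number of messages, but each has $O(\log n)$ bits. It would be interesting to reach $O(n+t^2)$ bits in the same time.

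\end{document}
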